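# Regression on Local Mesh Support with Bounded Hessian: Sharp Dependence of the Error on the Dimension and the Norm for Dense Uniform Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Navarro-González, Villacampa, Cortés-Molina and Ivorra bounded the expected error of radial kernel regression on a mesh of width $h$ by $Mdh^2+\sqrt{2/\pi}\,\sigma$ at inner points. Here $d$ is the dimension, $M$ bounds the Hessian and $\sigma$ is the noise level. We determine how far the factor $d$ can be reduced. The data are independent uniform points of $[0,1]^d$ with independent Gaussian noise, the Hessian is bounded in spectral norm, and each element contains on average at least $C^d$ points, for an absolute constant $C$. We construct a non-linear estimator that keeps the term $Mdh^2$ at every point, including the boundary, and whose noise term tends to zero as the sample grows. In $L^q$, simultaneously for all $1\le q\le 2d$, the same estimator replaces $d$ by a constant times $\sqrt{q/d}+q^2/d$. When the optimal mesh width is below an absolute constant, we prove matching lower bounds for all estimators, with no logarithmic gap. The estimator is not claimed to be computationally efficient.

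**Keywords:** non-linear regression; local mesh support; minimax risk; high dimension; random fields

## 1. Introduction

Suppose that a relation $y=f(x)$ on $\Omega=[0,1]^d$ has to be recovered from the measurements

$$y_k=f(x_k)+e_k,\qquad k=1,\dots,P. \tag{1}$$

Throughout, the $x_k$ are uniform on $\Omega$, the $e_k$ are $N(0,\sigma^2)$ with $\sigma\ge0$, and all these variables are independent. For a known $M>0$, the function belongs to

$$\mathcal F(M)=\{f\in C^2(\Omega):\ |\nabla^2f(x)|_{\rm op}\le M\text{ for all }x\in\Omega\}. \tag{2}$$

The method of [1] divides $\Omega$ into cubic elements of edge $h$. It computes a radial kernel average at each node and interpolates these averages with the shape functions of the mesh. Its main result, Proposition 3 of [1], concerns a noisy function observed on the whole domain. It states that at inner points

$$E|\hat z(x)-f(x)|\le Mdh^2+\sqrt{2/\pi}\,\sigma. \tag{3}$$

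For fixed $d$, the best use of a finite sample is well understood. Put

$$h_*=\max\Big\{P^{-1/d},\ \Big(\frac{\sigma^2}{M^2P}\Big)^{1/(d+4)}\Big\}. \tag{4}$$

The optimal $L^q$ error, $q<\infty$, has order $h_*^2$; see Stone [2] for noisy data and Krieg and Sonnleitner [3] for exact data. These rates leave the dependence on $d$ and $q$ undetermined.

Several works follow the dimension explicitly. McDonald [4] studies density estimation in growing dimension over Nikol'skii classes, and his bias bound also carries a factor $d$. Krieg [5] determines the cost of uniform recovery from exact values when the directional derivatives are bounded. For two derivatives, his result shows that the order $dh^2$ cannot be improved in the supremum norm. Kühn, Sickel and Ullrich [6] show that the $L^2$ approximation constants of periodic Sobolev classes decay with $d$, which suggests a gain in mean square. Bizeul and Klartag [7] obtain sharp $L^2$ entropy and learning bounds for Lipschitz functions with subexponential samples. To our knowledge, no published result determines the dependence on $d$ of the $L^q$ risk over (2).

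That dependence is described by

$$\psi(q)=\sqrt{\frac qd}+\frac{q^2}{d}. \tag{5}$$

Theorem 1 gives, when $Ph^d\ge C^d$, one estimator that improves (3) at every point and has approximation error $CMh^2\psi(q)$ in $L^q$ for all $1\le q\le2d$. Theorem 2 shows that, when $h_*$ is below an absolute constant, the minimax $L^q$ risk in this range is $Mh_*^2\psi(q)$ up to absolute constants. In particular, the factor $d$ in (3) becomes $d^{-1/2}$ for the mean absolute error, and the optimal factor changes regime at $q=d^{1/3}$.

The estimator follows the minimum distance principle of Yatracos [8]. Applying a Poincaré inequality to $|u|^{q/2}$ is a classical device [9], as is bounding the moments of a function through those of its gradient [10]. We combine these with the Mazur map [11] to obtain a small family of linear measurements that controls all the norms at once. The lower bounds use random fields of finite range, regularized by the method of Lasry and Lions [12] in the form given by Bernard [13].

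Section 2 collects the tools. Section 3 constructs the estimator, proves both theorems and compares them with (3). Section 4 discusses the limits of the results.

## 2. Materials and Methods

The letter $C$ denotes absolute constants that may change from line to line, so $C^d$ absorbs any fixed power of $d$. We write $\|u\|_q$ for the $L^q(\Omega)$ norm of the Euclidean length of $u$. The Frobenius and spectral norms of a matrix are $|\cdot|_F$ and $|\cdot|_{\rm op}$. For a random variable, $E_p[X]=(E|X|^p)^{1/p}$.

### 2.1. Gaussian Radial Kernels on the Cube

Let $\tau:\mathbb R\to[0,1]$ be the even, 2-periodic function that equals the identity on $[0,1]$. It acts on vectors coordinatewise. For a standard Gaussian vector $Z$, define

$$H_su(x)=E\,u\big(\tau(x+\sqrt s\,Z)\big). \tag{6}$$

This is the heat semigroup with reflecting boundary, applied to each component of $u$. It is self-adjoint and contracts every $L^q$ norm.

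Parts (a) and (b) of the next lemma are standard [14,15]. Part (c) measures the failure of $H_s$ to commute with the gradient near the boundary.

**Lemma 1.** *Let $q\ge2$ and $s>0$.*

*(a) $H_s$ does not increase the Lipschitz constant of a vector field $u$, and $\||DH_su|_F\|_q\le s^{-1/2}\|u\|_q$.*

*(b) If $g\in C^1(\Omega)$, then $\|g-H_sg\|_q\le\sqrt{qs}\,\|\nabla g\|_q$.*

*(c) If $g\in\mathcal F(1)$, then $\|\nabla H_sg\|_q\le\|H_s\nabla g\|_q+C\sqrt s\,(d\sqrt s+q)^{1/2}$.*

**Proof:** (a) The first claim holds because $\tau$ is 1-Lipschitz. Since
$$\partial_iH_su(x)=s^{-1/2}E\big[Z_i\,u(\tau(x+\sqrt sZ))\big],$$
Bessel's inequality gives $|DH_su|_F^2\le s^{-1}H_s|u|^2$. Now take the $L^{q/2}$ norm.

(b) The function $G=g\circ\tau$ is Lipschitz on the torus $(\mathbb R/2\mathbb Z)^d$, and $|\nabla G|=|\nabla g|\circ\tau$ almost everywhere. For the normalized measure on the torus, $\|G(\cdot+z)-G\|_q\le\|z\cdot\nabla G\|_q$. Put $z=\sqrt sZ$, and use Jensen's inequality and $E_q[Z_1]\le\sqrt q$.

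(c) Fix $x$ and put $S_i=\tau'(x^i+\sqrt sZ_i)\in\{-1,1\}$. Let $\varphi_i(Z_i)$ be the conditional expectation of $(\partial_ig)(\tau(x+\sqrt sZ))$ given $Z_i$. Then

$$\partial_iH_sg(x)=E[S_i\varphi_i(Z_i)]=E[S_i]\,H_s\partial_ig(x)+\operatorname{Cov}(S_i,\varphi_i(Z_i)).$$

The function $\varphi_i$ is $\sqrt s$-Lipschitz, so $\operatorname{Var}\varphi_i(Z_i)\le s$. Also $\operatorname{Var}S_i\le4p(x^i)$, where $p(a)=\Pr(a+\sqrt sZ_1\notin[0,1])$. Hence

$$|\nabla H_sg|\le|H_s\nabla g|+2\sqrt{sW},\qquad W(x)=\sum_ip(x^i).$$

We have $0\le p\le1$ and $\int_0^1p\le E|\sqrt sZ_1|\le\sqrt s$. Therefore $\int_\Omega e^W\le e^{2d\sqrt s}$, which implies $\|W\|_{q/2}\le C(d\sqrt s+q)$. □

### 2.2. Random Fields and Their Regularization

We use the following consequence of the Sudakov–Fernique and Borell–TIS inequalities [16]. Let $(X_a)$ be a continuous centred Gaussian process indexed by a compact subset of the ball of radius 2 in $\mathbb R^{2d}$. If $E_2[X_a]\le L$ and $E_2[X_a-X_b]\le L|a-b|$, then

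$$\Pr\big(\sup_a|X_a|>CL\sqrt d\big)\le e^{-10d}. \tag{7}$$

The fields used below have a controlled Hessian only at most points. The construction of [12,13] removes the exceptional points by a local operation. We include its proof.

**Definition 1.** A point $z$ is *regular* for $\phi:\mathbb R^d\to[-1,1]$ if there is an affine function $T$ with $|\phi(y)-T(y)|\le3|y-z|^2$ for all $y$.

**Lemma 2.** *For $0<\epsilon<1$ there is a measurable operation that assigns to each continuous $\phi:\mathbb R^d\to[-1,1]$ a smooth function $\phi^\sharp$ with these properties:*

1. *$|\phi^\sharp|\le1$ and $|\nabla^2\phi^\sharp|_{\rm op}\le6$.*
2. *$\phi^\sharp(z)$ depends only on the restriction of $\phi$ to the ball $B(z,5)$.*
3. *$|\phi^\sharp(z)-\phi(z)|\le\epsilon$ at every regular point $z$.*

**Proof:** Put
$$\phi^\uparrow(x)=\sup_y\{\phi(y)-3|x-y|^2\},\qquad\phi^\downarrow(x)=\inf_y\{\phi(y)+3|x-y|^2\}.$$
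Both operations preserve continuity and the range $[-1,1]$. Only points with $|x-y|\le1$ matter, and rational $y$ suffice.

Let $g=\phi^{\uparrow\downarrow}$ and $F=g^{\downarrow\uparrow}$. Then $g$ is the infimum of the paraboloids $a+3|\cdot-y|^2$ lying above $\phi$, and $F$ is the supremum of the paraboloids $a-3|\cdot-y|^2$ lying below $g$. Consequently $g-3|x|^2$ is concave, and $F+3|x|^2$ is the convex envelope of $g+3|x|^2$.

Write $\delta_v^2u(x)=u(x+v)+u(x-v)-2u(x)$. We have $\delta_v^2(g+3|x|^2)\le12|v|^2$. This inequality passes to the convex envelope, as one sees by translating all the points of a convex combination by $\pm v$. The envelope is convex, so $|\delta_v^2F|\le6|v|^2$.

At a regular point $z$,
$$T-3|\cdot-z|^2\le\phi\le g\le T+3|\cdot-z|^2.$$
Thus $F$ lies between the same two paraboloids, and $F(z)=\phi(z)$.

Finally, let $\phi^\sharp$ be the convolution of $F$ with a smooth, even probability density supported in $B(0,\epsilon/3)$. This changes $F$ by at most $\epsilon$ and preserves the bound on second differences. □

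## 3. Results

### 3.1. A Family of Test Functions

Let $V$ be the span of the functions $\prod_i\cos(\pi k_ix^i)$ with $k\in\mathbb N_0^d$ and $|k|^2\le16d$. Then
$$\dim V\le e^{16d}\Big(\sum_{j\ge0}e^{-j^2}\Big)^d\le C^d.$$
The normalized cosines are bounded by $2^{d/2}$, so $\|v\|_\infty\le C^d\|v\|_2$ for every $v\in V^m$. If $\Pi$ is the orthogonal projection onto $V^m$, Parseval's identity gives

$$\|v-\Pi v\|_2\le\frac1{12\sqrt d}\,\||Dv|_F\|_2,\qquad v\in C^1(\Omega;\mathbb R^m). \tag{8}$$

For $m\in\{1,d\}$, fix a $\frac16$-net $\mathcal N_m$ of the $L^2$ unit ball of $V^m$. We choose it inside the ball and with at most $13^{m\dim V}$ elements.

**Definition 2.** For $q\ge2$, let $\Psi_q(a)=|a|^{1-2/q}a$. For $u:\Omega\to\mathbb R^m$, put

$$[u]_q=2\max_{v\in\mathcal N_m}\Big|\int_\Omega u\cdot\Psi_q(v)\Big|. \tag{9}$$

**Proposition 1.** *For $q\ge2$, $m\in\{1,d\}$ and $u\in C^1(\Omega;\mathbb R^m)$,*

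$$\|u\|_q\le\frac1{2\sqrt d}\Big(\||Du|_F\|_q+q\,\||Du|_{\rm op}\|_q\Big)+[u]_q. \tag{10}$$

**Proof:** By homogeneity, assume $\|u\|_q=1$. Call the expression in parentheses $A$. Let $v=|u|^{q/2-1}u$, so that $\|v\|_2=1$ and $\int u\cdot\Psi_q(v)=1$. The chain rule gives

$$|Dv|_F\le|u|^{q/2-1}\big(|Du|_F+q|Du|_{\rm op}\big),$$

and Hölder's inequality gives $\||Dv|_F\|_2\le A$. By (8), some $v_0\in\mathcal N_m$ satisfies
$$\|v-v_0\|_2\le\frac16+\frac A{12\sqrt d}.$$

Next, $|\Psi_q(a)-\Psi_q(b)|\le2\max(|a|,|b|)^{1-2/q}|a-b|$. Apply Hölder's inequality with reciprocal exponents $\frac1q$, $\frac12-\frac1q$ and $\frac12$, using $\|\max(|v|,|v_0|)\|_2\le\sqrt2$. This yields

$$1\le\int u\cdot\Psi_q(v_0)+3\|v-v_0\|_2\le\frac12[u]_q+\frac12+\frac A{4\sqrt d},$$

which is (10). □

In (10) the factor $q$ multiplies only the spectral norm. Because of this, a few smoothing steps reduce the gradient of $g\in\mathcal F(1)$ geometrically, up to terms of the form (9). Put $J=1+\lfloor\log_2d\rfloor$.

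**Proposition 2.** *Let $g\in\mathcal F(1)$ and $2\le q\le2d$. Let $\eta$ be the largest of the numbers $[H_{J/d}\,g]_q$ and $[H_{j/d}\nabla g]_q$, $0\le j\le J$. Then*

$$\|g\|_q\le C\psi(q)+C\sqrt d\,\eta. \tag{11}$$

**Proof:** Put $a_j=\|H_{j/d}\nabla g\|_q$. Each field $H_{j/d}\nabla g$ is 1-Lipschitz. We apply (10), using $|\nabla^2g|_F\le\sqrt d$ for $j=0$ and Lemma 1(a) with $s=1/d$ for $j\ge1$:

$$a_0\le\frac12+\frac q{2\sqrt d}+\eta,\qquad a_j\le\frac{a_{j-1}}2+\frac q{2\sqrt d}+\eta .$$

Hence $a_j\le2^{-j}+q/\sqrt d+2\eta$. Lemma 1(c) and $\sqrt{Jq}\le J+q$ then give, for $0\le j\le J$,

$$b_j:=\|\nabla H_{j/d}\,g\|_q\le2^{-j}+C\beta+2\eta,\qquad\beta=\frac{q+Jd^{1/4}}{\sqrt d}. \tag{12}$$

Apply Lemma 1(b) to each of the $J$ smoothing steps:

$$\|g-H_{J/d}\,g\|_q\le\sqrt{\frac qd}\sum_{j<J}b_j\le\sqrt{\frac qd}\,\big(2+CJ\beta+2J\eta\big). \tag{13}$$

For the remaining function, the scalar case of (10) and $2^{-J}\le1/d\le\beta$ give

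$$\|H_{J/d}\,g\|_q\le\frac q{\sqrt d}\,b_J+\eta\le\frac q{\sqrt d}\,(C\beta+2\eta)+\eta. \tag{14}$$

It remains to bound the terms containing $\beta$. Since $Jq\le q^{3/2}+J^3$ and $J^3+J^2d^{1/4}\le C\sqrt d$,

$$\sqrt{\frac qd}\,J\beta=\frac{\sqrt q}d\big(Jq+J^2d^{1/4}\big)\le C\psi(q).$$

Since $Jd^{1/4}\le Cd^{1/3}$ and $qd^{-2/3}=(\sqrt{q/d})^{2/3}(q^2/d)^{1/3}\le\psi(q)$,

$$\frac{q\beta}{\sqrt d}\le\frac{q^2}d+Cqd^{-2/3}\le C\psi(q).$$

The total coefficient of $\eta$ in (13) and (14) is at most $C\sqrt d$. □

**Proposition 3.** *There is a finite family $\mathcal W$ of functions on $\Omega$, depending only on $d$, with $\ln|\mathcal W|\le C^d$ and $\|w\|_\infty\le C^d$ for all $w\in\mathcal W$, and with the following property. Put $|g|_{\mathcal W}=\max_{w\in\mathcal W}|\int gw|$. For all $M>0$, $g\in\mathcal F(M)$ and $1\le q\le2d$,*

$$\|g\|_q\le CM\psi(q)+|g|_{\mathcal W},\qquad\|g\|_\infty\le\tfrac13Md+|g|_{\mathcal W}. \tag{15}$$

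**Proof:** By homogeneity take $M=1$. It suffices to treat integers $2\le q\le2d$, because the norms increase with $q$ and $\psi(2q)\le4\psi(q)$.

Let $\delta=1/(2d^2)$. Let $\nabla^\delta g$ be the vector of difference quotients of step $\delta$, taken forwards in coordinate $i$ if $x^i\le\frac12$ and backwards otherwise. Then $\|\nabla^\delta g-\nabla g\|_\infty\le\delta\sqrt d/2$. Since $\|\Psi_q(v)\|_1\le1$ on the net, replacing $\nabla g$ by $\nabla^\delta g$ changes $\eta$ by at most $\delta\sqrt d$. This adds at most $C/d\le C\psi(q)$ to the right side of (11).

After the replacement, $\eta$ is twice the largest absolute value of the linear functionals

$$\int g\,H_{J/d}\Psi_q(v)\quad(v\in\mathcal N_1),\qquad\int\nabla^\delta g\cdot H_{j/d}\Psi_q(v)\quad(v\in\mathcal N_d,\ 0\le j\le J).$$

By a change of variables, each has the form $\int gw$ with $\|w\|_\infty\le3d\delta^{-1}\|\Psi_q(v)\|_\infty\le C^d$. Put all these functions $w$, multiplied by $2C\sqrt d$ with $C$ as in (11), into $\mathcal W$. The logarithm of their number is at most $C^d$. This proves the first inequality.

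For the second, let $\Pi_1$ be the orthogonal projection onto affine functions, with orthonormal basis $\phi_0=1$, $\phi_i=\sqrt3(2x^i-1)$. Add the functions $3d\phi_i$ to $\mathcal W$. Then $\|\Pi_1g\|_\infty\le|g|_{\mathcal W}$.

To bound $g-\Pi_1g$, we may assume that $g$ and $\nabla g$ vanish at the centre of $\Omega$. Then $|g|\le d/8$, $|\int g|\le d/24$ and $\|\nabla g\|_2\le\sqrt{d/12}$. By the Poincaré inequality, the non-constant part of $\Pi_1g$ is bounded by $\sqrt{3d}\,\|\nabla g\|_2/\pi\le d/(2\pi)$. Finally, $\frac18+\frac1{24}+\frac1{2\pi}<\frac13$. □

### 3.2. Estimation over a Mesh of Finite Elements

We first describe the estimator on the unit cube, using $n\ge16d(d+1)$ observations.

**Algorithm 1.**

1. Split the first $8d(d+1)$ observations into $8d$ groups of size $d+1$. For each group, form the matrix $A$ with rows $(1,x_k)$, and compute the largest Euclidean norm of a column of $A^{-1}$.
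2. Choose the group for which this norm is smallest. Let $\ell$ be the affine function that interpolates its data.
3. With the remaining $n'\ge n/2$ observations, compute for every $w\in\mathcal W$
$$m_w=\int\ell w+\frac1{n'}\sum_k\big(y_k-\ell(x_k)\big)w(x_k).$$
4. Return $\hat f\in\mathcal F(M)$ that minimizes $\max_w|\int\hat fw-m_w|$ to within $M/\sqrt n$.

Step 4 can be made measurable by searching a fixed countable subset of $\mathcal F(M)$ that is dense in the uniform norm.

**Proposition 4.** *For every $f\in\mathcal F(M)$, the variable $\Delta=|\hat f-f|_{\mathcal W}$ satisfies*

$$E_{4d}[\Delta]\le C^d\,\frac{M+\sigma}{\sqrt n}. \tag{16}$$

*Moreover, $\|\hat f-f\|_\infty\le\frac23Md+\Delta$, and $\|\hat f-f\|_q\le CM\psi(q)+\Delta$ for all $1\le q\le2d$.*

**Proof:** The last two claims follow from Proposition 3, since $\hat f-f\in\mathcal F(2M)$.

For a unit vector $\theta\in\mathbb R^{d+1}$ and a uniform point $x$, we have $\Pr(|\theta\cdot(1,x)|\le\epsilon)\le8d\epsilon$. Indeed, if $|\theta_i|\ge1/(4d)$ for some $i\ge1$, this follows by conditioning on the other coordinates. Otherwise $|\theta\cdot(1,x)|>\frac12$ on all of $\Omega$.

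The norm of the $i$-th column of $A^{-1}$ is the reciprocal of the distance from the $i$-th row of $A$ to the span of the others. The smallest norm $\kappa$ found in step 2 therefore satisfies $\Pr(\kappa>s)\le(16d^2/s)^{8d}$. Hence $E_{4d}[\kappa]\le Cd^2$.

The function $f$ differs from an affine function by at most $Md/8$. Summing over the chosen group,

$$\|\ell-f\|_\infty\le\frac{Md}8+\sqrt{d+1}\,\kappa\sum_k\Big(\frac{Md}8+|e_k|\Big).$$

The errors $e_k$ are independent of the choice of the group, so $E_{4d}[\|\ell-f\|_\infty]\le Cd^5(M+\sigma)$.

Conditionally on $\ell$, each $m_w-\int fw$ is centred and sub-Gaussian with parameter $C^d(\|\ell-f\|_\infty+\sigma)/\sqrt n$. The $p$-th moment norm of the maximum of $K$ such variables, in absolute value, is at most $C\sqrt{p+\ln K}$ times the parameter. Thus $\max_w|m_w-\int fw|$ satisfies the bound (16). By step 4, $\Delta\le2\max_w|m_w-\int fw|+M/\sqrt n$. □

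Now let $h$ be the reciprocal of a positive integer, and partition $\Omega$ into elements of edge $h$. Put $N=Ph^d$ and $n=\lceil N/2\rceil$.

**Algorithm 2.** For each element $Q$:

1. Fix cubes $Q=Q_0\subset Q_1\subset\dots\subset Q_R=\Omega$ with edges $h_r=\min(2^rh,1)$.
2. Take the first $Q_r$ that contains at least $n$ sample points.
3. Rescale $Q_r$ to the unit cube, and apply Algorithm 1 to its first $n$ observations with Hessian bound $Mh_r^2$.
4. On $Q$, let $\hat z$ be the resulting function, in the original coordinates.

**Theorem 1 (Upper bound of the error).** *There are absolute constants $C_0$ and $C$ with the following property. In model (1), let $d\ge1$, $1/h\in\mathbb N$ and $Ph^d\ge C_0^d$. For every $f\in\mathcal F(M)$, the output of Algorithm 2 satisfies*

$$E|\hat z(x)-f(x)|\le Mdh^2+\sigma\sqrt{\frac{C_0^d}{Ph^d}}\qquad\text{for every }x\in\Omega, \tag{17}$$

$$\big(E\|\hat z-f\|_q^q\big)^{1/q}\le CMh^2\Big(\sqrt{\frac qd}+\frac{q^2}d\Big)+\sigma\sqrt{\frac{C_0^d}{Ph^d}}\qquad\text{for every }1\le q\le2d. \tag{18}$$

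**Proof:** Take $C_0$ large enough that $n\ge16d(d+1)$. Fix $Q$, and let $A_r$ be the event that $Q_r$ contains at least $n$ points. The event $A_R$ is certain. For $r<R$, Chernoff's bound gives $\Pr(A_r^c)\le\exp(-2^rN/8)$.

Conditionally on the set of indices that fall in $Q_r$, the corresponding points are independent and uniform in $Q_r$. So Proposition 4 applies on $A_r$, with $Mh_r^2$ in place of $M$. On $A_r$, let $D_r$ be the uniform error on $Q_r$ of the estimator built there, and put $D_r=0$ otherwise. Then

$$E_{4d}[D_r]\le4^r\Big(Mdh^2+C^d\,\frac{Mh^2+\sigma}{\sqrt N}\Big).$$

On $A_0^c$, the error on $Q$ is at most $T=\sum_{r\ge1}1_{A_{r-1}^c}D_r$. Hölder's inequality and $e^{-s}\le6s^{-3}$ give

$$E_{2d}[T]\le\sum_{r\ge1}e^{-2^{r-1}N/(32d)}E_{4d}[D_r]\le C^d\,\frac{Mh^2+\sigma}{\sqrt N}.$$

Put $\Gamma=1_{A_0}\Delta+T$, where $\Delta$ is the variable of Proposition 4 for $Q_0$. For an absolute constant $C_1$ we obtain $E_{2d}[\Gamma]\le C_1^d(Mh^2+\sigma)/\sqrt N$, together with

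$$\sup_Q|\hat z-f|\le\tfrac23Mdh^2+\Gamma,\qquad\Big(h^{-d}\int_Q|\hat z-f|^q\Big)^{1/q}\le CMh^2\psi(q)+\Gamma .$$

Increase $C_0$ so that $C_1^dC_0^{-d/2}\le1/(3d)$. Then
$$E_{2d}[\Gamma]\le\frac{Mh^2}{3d}+\sigma\sqrt{C_0^d/N}.$$
The bound for the supremum gives (17). Taking $q$-th moments in the other bound and averaging over the elements gives (18). □

### 3.3. Optimality of the Bounds

The lower bounds use random functions whose value at a point is independent of their values outside a small set. Put $\epsilon_0=e^{-18}$.

**Proposition 5.** *Let $F$ be a random element of $\mathcal F(M)$ with $|F|\le Mdh_*^2$, and generate the data (1) with $f=F$. Fix $x\in\Omega$ and a set $U$ of volume at most $(\epsilon_0h_*)^d$. Suppose that $F(x)$ is independent of the restriction of $F$ to $\Omega\setminus U$. Suppose also that, for some $a\in\mathbb R$ and $\gamma>0$, each of the events $\{F(x)\le a-\gamma\}$ and $\{F(x)\ge a+\gamma\}$ has probability at least $p$. Then every estimator satisfies*

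$$\Pr\big(|\hat z(x)-F(x)|\ge\gamma\big)\ge p-e^{-8d}. \tag{19}$$

**Proof:** Consider the data generated by $F1_{\Omega\setminus U}$ instead. They are independent of $F(x)$. With these data the probability in (19) is at least $p$, on whichever side of $a$ the estimate falls.

We compare the two laws of the data conditionally on $F$. If $h_*=P^{-1/d}$, their total variation distance is at most $P|U|\le\epsilon_0^d$. Otherwise $\sigma^2=M^2Ph_*^{d+4}$, and Pinsker's inequality bounds the distance by
$$\frac{\sqrt{P|U|}\,Mdh_*^2}{2\sigma}\le d\epsilon_0^{d/2}.$$
Both bounds are at most $e^{-8d}$. □

**Theorem 2 (Minimax error).** *There are absolute constants $c_0,C>0$ such that the following statements hold in model (1), for every $d\ge1$, whenever $h_*\le c_0$.*

*(a) For $1\le q\le2d$,*

$$c_0Mh_*^2\psi(q)\le\inf_{\hat z}\sup_{f\in\mathcal F(M)}\big(E\|\hat z-f\|_q^q\big)^{1/q}\le CMh_*^2\psi(q). \tag{20}$$

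*(b) Let $X$ be uniform on $\Omega$ and independent of the data, and let $1\le t\le d$. For every estimator there is $f\in\mathcal F(M)$ with*
$$\Pr\big(|\hat z(X)-f(X)|\ge c_0Mh_*^2\psi(t)\big)\ge e^{-3t}.$$
*With $C$ in place of $c_0$, there is an estimator for which this probability is at most $e^{-3t}$ for all $f\in\mathcal F(M)$.*

*(c) For every $x\in\Omega$, the minimax value of $E|\hat z(x)-f(x)|$ over $\mathcal F(M)$ lies between $c_0Mdh_*^2$ and $CMdh_*^2$.*

*Algorithm 2, with one choice of $h$, attains all the upper bounds.*

**Proof:** *Upper bounds.* If $2C_0h_*\le1$, choose $h\in[2C_0h_*,4C_0h_*]$ with $1/h\in\mathbb N$. Then $Ph^d\ge C_0^d$. Since $\sigma^2\le M^2Ph_*^{d+4}$, the noise term in Theorem 1 is at most $2^{-d/2}Mh_*^2\le Mh_*^2/\sqrt d$. This proves the upper bounds in (a) and (c). The one in (b) follows from Markov's inequality with $q=t$.

For the lower bound in (b) we use two random functions, one for each term of $\psi(t)$. Both have the form

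$$F(x)=\frac M6\,\rho^2\,\phi^\sharp(x/\rho),\qquad\rho^2\le dh_*^2. \tag{21}$$

By Lemma 2, $F\in\mathcal F(M)$ and $|F|\le Mdh_*^2$.

*The term $\sqrt{t/d}$.* Fix a smooth even function $\chi$ supported in $[-1,1]$, with $\int\chi^2=1$. Let $G$ be the convolution of Gaussian white noise on $\mathbb R^d$ with $\prod_i\chi(x^i)$. This field is smooth and stationary, with variance one.

Its spectral measure is the law of a vector $\omega$ with independent symmetric coordinates, whose common law is fixed and has all moments finite. Expanding the sixth power gives $E_6[\omega\cdot u]\le C|u|$. For $j=0,1,2$, the variance of $\partial_u^jG(y)-\partial_{u'}^jG(y')$ equals

$$E\big|(\omega\cdot u)^je^{i\omega\cdot y}-(\omega\cdot u')^je^{i\omega\cdot y'}\big|^2.$$

For unit vectors $u,u'$, Hölder's inequality bounds this by $C(|u-u'|^2+|y-y'|^2)$. The variances of the $\partial_u^jG(y)$ are bounded in the same way. By (7), there is $B=C\sqrt d\ge1$ such that, for each fixed $z$,

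$$\Pr\Big(\max\big(|G|,|\nabla G|,|\nabla^2G|_{\rm op}\big)\le B\text{ on }B(z,1)\Big)\ge1-e^{-8d}. \tag{22}$$

Let $\phi$ be $G/B$ truncated to $[-1,1]$. On the event in (22), the point $z$ is regular, with $T$ the tangent function of $G/B$ at $z$. Indeed, $|\phi(y)-T(y)|$ is at most $|y-z|^2/2$ when $|y-z|\le1$, and at most $2+|y-z|\le3|y-z|^2$ otherwise.

Use Lemma 2 with $\epsilon=1/(2B)$. We have $\Pr(G(z)\ge\sqrt t)\ge\frac12e^{-2t}$ for $t\ge1$. So each of the two events $\{\pm\phi^\sharp(z)\ge\sqrt t/(2B)\}$ has probability at least $\frac12e^{-2t}-e^{-8d}$.

The value $\phi^\sharp(z)$ depends only on the white noise in $z+[-6,6]^d$. Thus Proposition 5 applies at every $x$, with
$$\rho=\frac{\epsilon_0h_*}{24},\qquad U=x+\rho[-12,12]^d,\qquad\gamma=\frac{M\rho^2\sqrt t}{12B}.$$
The error exceeds a constant multiple of $Mh_*^2\sqrt{t/d}$ with probability at least $\frac12e^{-2t}-2e^{-8d}\ge e^{-3t}$.

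*The term $t^2/d$.* Here we use a union of random balls, as in the ball partitions of [17]. Put $L=6d/t\ge6$, and let $\Xi$ be a Poisson process on $\mathbb R^d$ with intensity $1/|B(0,L)|$. Let $\phi(z)$ be $L-1-\operatorname{dist}(z,\Xi)$ truncated to $[0,1]$.

If $\operatorname{dist}(z,\Xi)\ge L$, then $\phi=0$ on $B(z,1)$. This has probability $e^{-1}$. If $\operatorname{dist}(z,\Xi)\le L-3$, then $\phi=1$ on $B(z,1)$. This has probability

$$1-\exp\Big(-\Big(1-\frac t{2d}\Big)^d\Big)\ge1-\exp(-e^{-t})\ge\tfrac12e^{-t}.$$

In both cases $z$ is regular. With $\epsilon=\frac14$ in Lemma 2, we get $\phi^\sharp(z)\le\frac14$ in the first case and $\phi^\sharp(z)\ge\frac34$ in the second.

The value $\phi^\sharp(z)$ depends only on $\Xi\cap B(z,2L)$. A ball of radius $r$ has volume at most $(5r/\sqrt d)^d$. Thus Proposition 5 applies at every $x$, with
$$\rho=\frac{\epsilon_0h_*t}{120\sqrt d},\qquad U=B(x,4L\rho),\qquad\gamma=\frac{M\rho^2}{24}.$$
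The error exceeds a constant multiple of $Mh_*^2t^2/d$ with probability at least $\frac12e^{-t}-e^{-8d}\ge e^{-3t}$.

*Conclusion.* Choose the construction that corresponds to the larger term of $\psi(t)$. Its law does not depend on $x$. Integrating over $x$ and choosing a suitable realization of $F$ proves (b).

Taking $t=q$ gives the lower bound in (a) for $q\le d$. For $d<q\le2d$, use the monotonicity of the norms and $\psi(q)\le4\psi(d)$.

For (c), let $r=\epsilon_0h_*\sqrt d/5$ and
$$F(y)=\pm\frac M6\,r^2\big(1-|y-x|^2/r^2\big)_+^3,$$
with a uniformly random sign. Its Hessian has norm at most $M$. Proposition 5 applies with $U=B(x,r)$, $p=\frac12$ and $\gamma=Mr^2/6$. □

### 3.4. Comparison with the Nodal Algorithm

Table 1 lists the optimal factors given by Theorem 2.

**Table 1.** Minimax error divided by $Mh_*^2$, up to absolute constants, for $h_*\le c_0$.

| Measure of the error | Optimal factor |
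|---|---|
| Mean absolute error or root mean squared error | $d^{-1/2}$ |
| $L^q$ error, $1\le q\le d^{1/3}$ | $\sqrt{q/d}$ |
| $L^q$ error, $d^{1/3}\le q\le2d$ | $q^2/d$ |
| Absolute error at a prescribed point | $d$ |

Taking $t=\sqrt d$ in Theorem 2(b) shows that the error at a random point is at most $CMh_*^2$, with no dimensional factor, except with probability $e^{-3\sqrt d}$.

The gain in the first row cannot be obtained by a finer analysis of the algorithm of [1]. Take $f(x)=M|x|^2/2$ and a compactly supported, nonnegative radial kernel. Consider an element for which the kernels centred at its nodes are supported inside $\Omega$.

By symmetry and convexity, the expected nodal averages of [1] are at least the nodal values of $f$. The multilinear interpolant of $f$ exceeds $f$ by $\frac12Mh^2\sum_is_i(1-s_i)$, where the $s_i\in[0,1]$ are the local coordinates. The mean absolute error on that element is therefore at least $Mdh^2/12$, even when the whole function is observed. The approximation term in (18) with $q=1$ is smaller by a factor of order $d^{3/2}$.

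## 4. Discussion

For independent errors and $Ph^d\ge C_0^d$, Theorem 1 strengthens (3) in three ways. It holds for a finite sample and up to the boundary. Its noise term tends to zero as the number of points per element grows. Finally, its approximation term falls from $Mdh^2$ to $CMh^2\psi(q)$ in $L^q$.

Theorem 2 shows that, for $h_*\le c_0$, only the absolute constants can still be improved. It also explains the two regimes. Errors of moderate probability come from overlapping Gaussian oscillations, while rare errors come from isolated unobserved bumps.

The results have limits. The design is uniform and $M$ is known. The sample must be exponentially large in $d$, as is natural for a mesh with $h^{-d}$ elements, and the constants have not been optimized. We do not treat $q>2d$. The family $\mathcal W$ has up to $\exp(C^d)$ members, so Algorithm 2 establishes the attainable accuracy and is not a practical replacement for the algorithm of [1]. It remains open whether an estimator with cost polynomial in $P$ attains (18) for all $1\le q\le2d$.

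## References

1. Navarro-González, F.J.; Villacampa, Y.; Cortés-Molina, M.; Ivorra, S. Numerical non-linear modelling algorithm using radial kernels on local mesh support. *Mathematics* **2020**, *8*, 1600.
2. Stone, C.J. Optimal global rates of convergence for nonparametric regression. *Ann. Stat.* **1982**, *10*, 1040–1053.
3. Krieg, D.; Sonnleitner, M. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.
4. McDonald, D.J. Minimax density estimation for growing dimension. arXiv:1702.08895.
5. Krieg, D. Uniform recovery of high-dimensional $C^r$-functions. arXiv:1805.06220.
6. Kühn, T.; Sickel, W.; Ullrich, T. Approximation numbers of Sobolev embeddings: Sharp constants and tractability. *J. Complex.* **2014**, *30*, 95–116.
7. Bizeul, P.; Klartag, B. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
8. Yatracos, Y.G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Stat.* **1985**, *13*, 768–774.
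9. Aida, S.; Stroock, D. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* **1994**, *1*, 75–86.
10. Adamczak, R.; Wolff, P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields* **2015**, *162*, 531–586.
11. Benyamini, Y.; Lindenstrauss, J. *Geometric Nonlinear Functional Analysis*; American Mathematical Society, 2000.
12. Lasry, J.-M.; Lions, P.-L. A remark on regularization in Hilbert spaces. *Isr. J. Math.* **1986**, *55*, 257–266.
13. Bernard, P. Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Semin. Mat. Univ. Padova* **2010**, *124*, 221–229.
14. Bakry, D.; Gentil, I.; Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*; Springer, 2014.
15. Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*; Lecture Notes in Mathematics 1206; Springer, 1986; pp. 167–241.
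16. Adler, R.J.; Taylor, J.E. *Random Fields and Geometry*; Springer, 2007.
17. Andoni, A.; Indyk, P. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 2006; pp. 459–468.
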